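# On Global and Uniform Convergence of a Two-Level Preconditioned Newton's Method for Mildly Nonlinear Diffusion Systems without Concavity

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We consider the system

$$\beta(u)+Au=r,\qquad u\in\mathbb R^N, \tag{1}$$

where $\beta$ acts componentwise and $A$ is a discrete diffusion operator. Such a system has to be solved at each implicit time step of the porous medium equation, of a regularized Stefan problem, or of a diffusion model with equilibrium adsorption.

Nonlinear Schwarz preconditioners, such as ASPIN [6], RASPEN [10] and their two-level variants [11, 12], replace (1) by an equivalent system $\mathcal F(u)=0$, to which Newton's method is applied. Brenner [4, 5] proved that Jacobi-Newton and one-level RASPEN converge from any initial guess when $\beta$ is monotone and concave and the Jacobian is an M-matrix. The theorem of [5] gives no rate and does not cover coarse corrections. Nor can concavity simply be dropped: Schwarz-preconditioned Newton iterations may cycle [16], and we show in Section 4 that this happens for (1) however wide the overlap.

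Without concavity, globally convergent nested iterations are available [7]. Moreover, Park [19, 20] proved that Schwarz iterations for symmetric problems reduce the energy at a rate independent of the nonlinearity. These estimates compare an iterate with the solution. They do not control the Jacobian of the Schwarz map, on which Newton's method depends. We know of no global counterpart, uniform in the nonlinearity, of the condition number bounds of linear two-level theory.

The present work provides one. We index the unknowns by the vertices of a connected graph $V$, denote by $B(x,s)$ the closed balls for the graph distance, and write $\|\cdot\|$ for the maximum norm. We assume the following.

($A_1$) Each $\beta_x\colon\mathbb R\to\mathbb R$ is continuous and nondecreasing.

($A_2$) $A=A_0+D$, where $(A_0u)_x=\sum_{y\sim x}a_{xy}(u_x-u_y)$ with $a_{xy}>0$, and $D\ge0$ is diagonal and nonzero.

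($A_3$) There is $\theta\in(0,1/2]$ such that $\min_{B(x,s)}w\ge\theta\max_{B(x,s)}w$ whenever $s\ge1$ is an integer, $w\ge0$ on $V$, and $A_0w=0$ on $B(x,2s)$.

Symmetry is not required, and ($A_3$) is the elliptic Harnack inequality. Under these assumptions, and with coarse cells small enough relative to the overlap, we construct a two-level preconditioner such that

$$\|\mathcal F'(u)-I\|\le 1/5\quad\text{for every }u\in\mathbb R^N\text{ and every nondecreasing }\beta\in C^1 .$$

Every undamped Newton step then at least halves the error, and every Jacobian has condition number at most $3/2$ (Theorem 1). The local problems are those of RASPEN, with a constant added to the Dirichlet data. The coarse problem is again of the form (1).

Consider, for example, heterogeneous diffusion of bounded contrast on a Cartesian grid in any dimension, with a Dirichlet condition on one face. Take an overlap proportional to the subdomain size. On all fine enough meshes, the number of coarse unknowns needed per subdomain is polylogarithmic in the number of subdomains, and independent of the mesh and of $\beta$ (Corollary 1). For the periodic five-point Laplacian this number is bounded (Theorem 2).

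Several ingredients have a history. Oversampled nonlinear local problems with prescribed averages are used for upscaling in [14]. Passing compressed scalar nonlinearities to a smaller graph is a key step of [8], in a concave setting. Our coarse right-hand side is that of the full approximation scheme [3], and our coarse matrix adapts the regeneration technique of Nummelin [17] and Lyons and Sullivan [15]. Lemma 1 is a crude analogue of the two-phase estimate of [1]. The main new step is Lemma 3. It implies that, up to an exponentially small term, the error in each coarse equation is a small multiple of the absorption in that same equation. The subdomains may therefore be linearized at unrelated states.

We will use two standard facts. For the first, see [18, Sect. 13.5].

**Proposition 1 (Existence and uniqueness)** *If ($A_1$) holds and $A$ is a nonsingular M-matrix, as it is under ($A_2$), then (1) has a unique solution $u^*$.*

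**Proposition 2 (Newton's method near the identity)** *Let $\mathcal F=I-\Phi$, where $\Phi\in C^1$, $\Phi(u^*)=u^*$ and $\|\Phi'(u)\|\le\varepsilon<1/3$ for all $u$. From any $u_0$, the Newton iterates satisfy*

$$\|u_{n+1}-u^*\|\le\frac{2\varepsilon}{1-\varepsilon}\,\|u_n-u^*\|$$

*and converge superlinearly.*

Indeed, $u_{n+1}-u^*=(I-\Phi'(u_n))^{-1}(\overline{\Phi'}-\Phi'(u_n))(u_n-u^*)$, where $\overline{\Phi'}$ is the mean of $\Phi'$ on the segment $[u^*,u_n]$.

Section 2 defines the preconditioner and Section 3 analyzes it. Section 4 treats Cartesian discretizations and gives counterexamples for the usual methods.

## 2 Two-level nonlinear Schwarz method

We identify diagonal matrices with vectors and denote by $\mathbf 1$ the vector of ones. Given $c\ge0$ and $B\subsetneq V$, we call $w$ *$c$-harmonic* on $B$ if $(A_0+c)w=0$ there. Let $H_B^cw$ be the vector that is $c$-harmonic on $B$ and equals $w$ outside $B$. Let $G_B^cf$ solve $(A_0+c)v=f$ on $B$ with $v=0$ outside. We omit $c$ when it is zero.

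By the maximum principle, $H_B^c$ and $G_B^c$ are nonnegative and decrease with $c$, the matrix $G_B^c$ increases with $B$, and $0<H^c_B\mathbf 1\le\mathbf 1$. Moreover,

$$G_BA_0=I-H_B,\qquad G_B^c\,c=\mathbf 1-H_B^c\mathbf 1. \tag{2}$$

Let $L,\rho\ge1$ be integers. We partition $V$ into *cells* $K_j$ with $x_j\in K_j\subset B(x_j,L)$, and denote by $E_j$ the diagonal indicator matrix of $K_j$. Each cell is assigned a *subdomain* $\Omega_j$ with

$$B(x_j,\rho)\subset\Omega_j\subsetneq V.$$

Many cells may share a subdomain, and $\rho$ is the overlap.

**Local problems.** Set $\varphi(v)=\beta(v)+Dv-r$. For $u\in\mathbb R^N$ and $z\in\mathbb R$, let $v=v_j(u,z)$ solve

$$\varphi(v)+A_0v=0\ \text{ on }\Omega_j,\qquad v=u+z\mathbf 1\ \text{ outside }\Omega_j .$$

If $v'=v_j(u',z')$, then taking difference quotients gives a vector $c\ge D$ such that

$$\varphi(v)-\varphi(v')=c\,(v-v'),\qquad v-v'=H^c_{\Omega_j}\big(u-u'+(z-z')\mathbf 1\big). \tag{3}$$

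Hence each component of $v_j(u,z)$ is strictly increasing and 1-Lipschitz in $z$. It also tends to $\pm\infty$ with $z$. Otherwise the equation at that node would bound the neighboring components, and by connectedness the Dirichlet data would be bounded.

**Coarse problem.** We will choose probability row vectors $\nu_j$, nonnegative row vectors $g_j$, and a coarse M-matrix $\widehat A$, all independent of $\beta$ and $r$. Let $\nu$ and $g$ be the matrices with these rows, and put $X=\widehat A\nu-gA_0$. The relation

$$\widehat\beta_j\big(\nu_jv_j(u,z);u\big)=g_j\,\varphi\big(v_j(u,z)\big),\qquad z\in\mathbb R,$$

defines a continuous nondecreasing function $\widehat\beta_j(\cdot\,;u)$ on $\mathbb R$. The coarse problem is the mildly nonlinear system

$$\widehat\beta(U;u)+\widehat AU=Xu. \tag{4}$$

Given its solution, we determine $z_j$ from $\nu_jv_j(u,z_j)=U_j$ and set

$$\Phi(u)=\sum_jE_j\,v_j(u,z_j),\qquad\mathcal F(u)=u-\Phi(u). \tag{5}$$

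Taking all $z_j=0$ would give one-level RASPEN. For $u=u^*$ we have $v_j(u^*,0)=u^*$, and $U=\nu u^*$ solves (4). Thus $\Phi(u^*)=u^*$.

**Parameters.** Besides $\theta$, the matrix enters the estimates only through the ratio of diffusion times

$$\Theta=\frac{t_+}{t_-},\qquad t_+=\|A^{-1}\|+\max_j\|G_{B(x_j,\rho)}\|,\qquad t_-=\min_{y\in V}\,(G_{B(y,L)}\mathbf 1)_y .$$

We always have $\rho\ge 2L$ below, so that $\Theta\ge1$. Fix $\varepsilon\in(0,1/5]$ and put $\delta=\theta\varepsilon/3$. Let $m\ge2$ be the least integer such that

$$40\,\Theta\tau\le\lambda\delta,\qquad\text{where }\ \tau=2(1-\theta)^m,\quad\lambda=\theta^{\lceil\log_{4/3}m\rceil}. \tag{6}$$

Put $\ell=4mL$ and $\mu=\lambda\delta/4$, and let $k$ be the least integer with $4(1-\theta/2)^k\le\mu^2$. We need

$$\rho\ge3^k(m+2)\ell. \tag{7}$$

Since $\lambda^{-1}$ grows polynomially in $m$, we have $m\le C(\theta)\log(\Theta/\delta)$. Therefore $m$, $\lambda^{-1}$, $\mu^{-1}$ and $3^k$ are bounded by powers of $\varepsilon^{-1}\log3\Theta\ge5$, with exponents depending only on $\theta$. So there is $p=p(\theta)$ such that (7) follows from

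$$\rho\ge L\,\big(\varepsilon^{-1}\log3\Theta\big)^{p}. \tag{8}$$

**Weights.** Consider the linear restricted Schwarz matrices

$$M=\sum_jE_jG_{B(x_j,2L)},\qquad T=I-MA_0=\sum_jE_jH_{B(x_j,2L)} .$$

Let $\nu_j$ be the row $x_j$ of $T$. By ($A_3$), the rows of $T$ satisfy

$$\theta\nu_j\le T_y\le\theta^{-1}\nu_j\qquad\text{for }y\in K_j. \tag{9}$$

Let $P$ be the piecewise constant prolongation from the cells. Then $T_0=T-\theta P\nu$ is nonnegative with row sums $1-\theta$. With $W=\sum_{i=0}^{m-1}T_0^i$ we get

$$WMA_0=I-T_0^m-\theta WP\nu .$$

For the concentric balls $B_{j,s}=B(x_j,s\ell)$, define the row vectors

$$\omega_{j,s}=\nu_jH_{B_{j,s}},\qquad\gamma_{j,s}=\nu_jG_{B_{j,s}},\qquad g_{j,s}=\gamma_{j,s}+\omega_{j,s}WM .$$

By (2),

$$g_{j,s}A_0=\nu_j-\omega_{j,s}\big(T_0^m+\theta WP\nu\big)\le\nu_j. \tag{10}$$

The probability vector $\omega_{j,s}$ is supported in $B(x_j,s\ell+1)$. The matrices $T_0$ and $M$ connect nodes at distance at most $4L$ and $3L$, respectively. Hence $g_{j,s}$ is supported in $B_{j,s+1}$, and $g_{j,s}=g_{j,s}A_0G_{B_{j,s+1}}$. Together with (10), this gives

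$$\gamma_{j,s}\le g_{j,s}\le\gamma_{j,s+1},\qquad1\le s\le m. \tag{11}$$

Finally, let $\omega$ be the matrix with rows $\sum_{s=1}^m2^{-s}\omega_{j,s}$, and set

$$g_j=\sum_{s=1}^m2^{-s}g_{j,s},\qquad\widehat A=(1-2^{-m})I-\theta\,\omega WP .$$

By (10), $X=\omega T_0^m$, so $X\ge0$ and $\|X\|\le\tau$. The off-diagonal entries of $\widehat A$ are nonpositive, and $\widehat A\mathbf 1=X\mathbf 1>0$. Thus $\widehat A$ is a strictly diagonally dominant M-matrix, and (4) has a unique solution by Proposition 1.

**Theorem 1 (Uniform nonlinear preconditioning)** *Assume ($A_1$)–($A_3$), let $0<\varepsilon\le1/5$, and suppose that the overlap satisfies (8). Then*

$$\|\Phi(u)-\Phi(u')\|\le\varepsilon\|u-u'\|\qquad\text{for all }u,u'\in\mathbb R^N .$$

*If in addition $\beta\in C^1$, then $\mathcal F\in C^1$ and $\|\mathcal F'(u)-I\|\le\varepsilon$ for all $u$. In that case the undamped Newton method for (5) converges superlinearly from every $u_0$, and*

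$$\|u_n-u^*\|\le\Big(\frac{2\varepsilon}{1-\varepsilon}\Big)^n\|u_0-u^*\| .$$

Condition (8) involves neither $\beta$ nor $r$.

## 3 Convergence analysis

The assumptions of Theorem 1 hold throughout this section. We write $w^\pm=\max(\pm w,0)$. If $w$ is $c$-harmonic on $B$, then $A_0w^\pm\le0$ on $B$, as one checks separately at the nodes where $w^\pm$ is positive and where it vanishes. Hence $w^\pm\le H_Bw^\pm$. In particular, (9) gives

$$\max_{K_j}|w|\le\theta^{-1}\nu_j|w|\qquad\text{if }w\text{ is }c\text{-harmonic on }\Omega_j. \tag{12}$$

We first show that, far from the boundary, a $c$-harmonic vector almost has a sign.

**Lemma 1** *Let $c\ge0$, let $s,i\ge1$ be integers, and let $w$ be $c$-harmonic on $B(x,3^is)\ne V$ with $\|w\|\le2$. Then*

$$\max_{B(x,s)}w^+\cdot\max_{B(x,s)}w^-\le4(1-\theta/2)^i .$$

*Proof* Let $B=B(x,2s)$. The row $x$ of $H_B$ gives mass at least $1/2$ to one of the sets $\{w\le0\}$ and $\{w\ge0\}$, say the first. By ($A_3$), every row $y\in B(x,s)$ gives that set mass at least $\theta/2$. These rows are probability vectors supported in $B(x,3s)$, so

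$$\max_{B(x,s)}w^+\le(1-\theta/2)\max_{B(x,3s)}w^+.$$

In either case the product of the two maxima gains a factor $1-\theta/2$. We repeat the argument at the radii $3s,\dots,3^{i-1}s$. □

In the next two lemmas $j$ is fixed and omitted from the notation. For $c\ge0$, put

$$\pi_s(c)=\nu\big(\mathbf 1-H^c_{B_s}\mathbf 1\big)\in[0,1],\qquad\pi(c)=\sum_{s=1}^{m-1}2^{-s}\pi_s(c).$$

These quantities increase with $c$. The number $\pi_s(c)$ is the probability that the random walk started from $\nu$ is absorbed before leaving $B_s$.

**Lemma 2** *Let $c\ge0$ and $w\ge0$, and suppose that $(A_0+c)w=f\ge0$ on $B_{m+1}$. Then*

$$g(cw)\le2\big(\pi(c)+\tau\big)\Big(\max_{B_{m+2}}w+\|G_{B_{m+1}}f\|\Big). \tag{13}$$

*If $f=0$, then also*

$$g(cw)\ge\frac\lambda2\,\pi(c)\,\nu w. \tag{14}$$

*Proof* For $1\le s\le m$, let $B=B_{s+1}$ and $\bar w=H_Bw+G_Bf$. On $B$ we have $A_0(\bar w-w)=cw$ and $(A_0+c)(\bar w-w)=c\bar w$. Since $\bar w=w$ outside $B$, it follows that $\bar w\ge w$ and

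$$\gamma_{s+1}(cw)=\nu(\bar w-w)=\nu\,G_B^c(c\bar w). \tag{15}$$

By (2), the last expression is at most $\pi_{s+1}(c)\max_B\bar w$, and $\max_B\bar w$ is bounded by the last factor in (13). Moreover,

$$\sum_{s=1}^m2^{-s}\pi_{s+1}(c)\le2\big(\pi(c)+2^{1-m}\big)\le2\big(\pi(c)+\tau\big).$$

The upper bound in (11) now gives (13).

Let $f=0$, so that $\bar w\ge0$ is harmonic on $B$, and let $s\le m-1$. A node $y\in B_s$ has depth $t=(s+1)\ell-\operatorname{dist}(x_j,y)\ge\ell$. Move it $\lfloor t/2\rfloor$ steps along a shortest path to $x_j$, stopping if $x_j$ is reached. By ($A_3$), the value of $\bar w$ grows by a factor of at most $\theta^{-1}$. Unless $x_j$ is reached, the depth grows by a factor of at least $4/3$. Depths do not exceed $m\ell$, so $\lceil\log_{4/3}m\rceil$ moves suffice to reach $x_j$. Thus

$$\min_{B_s}\bar w\ge\lambda\,\bar w_{x_j}=\lambda\,\nu\bar w\ge\lambda\,\nu w .$$

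Since $G^c_B\ge G^c_{B_s}$, (15) yields $\gamma_{s+1}(cw)\ge\lambda\pi_s(c)\,\nu w$. We multiply by $2^{-s-1}$, sum over $s\le m-1$, and use the lower bound in (11) to obtain (14). □

A small negative part of $w$ could a priori dominate $g(cw)$, because $c$ may be arbitrarily large where $w<0$. The weights were chosen to exclude this.

**Lemma 3** *Let $c\ge0$, and let $w$ be $c$-harmonic on $\Omega$ with $\|w\|\le2$ and $\nu w=\delta$. Then $g(cw)\ge-\tau$.*

*Proof* By Lemma 1 and (7), one of $w^+$ and $w^-$ is at most $\mu$ on $B_{m+2}$. Since $\nu w=\delta>\mu$, it is $w^-$. Write $w=w_1-w_2$, where

$$w_1=H^c_{B_{m+1}}w^+,\qquad w_2=H^c_{B_{m+1}}w^-.$$

Both vectors are nonnegative, $\nu w_1\ge\delta$, and $w_2\le\mu$ on $B_{m+2}$. Lemma 2 and the choice $\mu=\lambda\delta/4$ give

$$g(cw)\ge\frac{\lambda\delta}2\pi(c)-2\mu\big(\pi(c)+\tau\big)=-2\mu\tau\ge-\tau .\qquad\square$$

We can now estimate the linearized method. No relation between the vectors $c_j$ is assumed.

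**Proposition 3** *For any vectors $c_j\ge D$ and any $e\in\mathbb R^N$, the linear system*

$$w_j=H^{c_j}_{\Omega_j}(e+z_j\mathbf 1),\qquad U_j=\nu_jw_j,\qquad g_j(c_jw_j)+(\widehat AU)_j=(Xe)_j \tag{16}$$

*has a unique solution. It satisfies $\|U\|\le2\delta\|e\|$ and $\|\sum_jE_jw_j\|\le\varepsilon\|e\|$.*

*Proof* We may assume $\|e\|\le1$. Define

$$h_j=H^{c_j}_{\Omega_j}\mathbf 1,\qquad e_j=H^{c_j}_{\Omega_j}e,\qquad\kappa_j=\frac{g_j(c_jh_j)}{\nu_jh_j},\qquad\xi_j=g_j(c_je_j)-\kappa_j\,\nu_je_j .$$

Then $|e_j|\le h_j\le\mathbf 1$, and $\xi_j$ is unchanged if a multiple of $h_j$ is added to $e_j$. Since $U_j$ determines $z_j$, system (16) is equivalent to

$$\widehat JU=Xe-\xi,\qquad\widehat J=\widehat A+\operatorname{diag}\kappa .$$

The matrix $\widehat J$ is a nonsingular M-matrix, so the solution exists and is unique.

*Step 1: consistency.* Choose $t$ such that $w=e_j+th_j$ satisfies $\nu_jw=\delta$. Necessarily $t>-1$. If $t\ge1$, then $w\ge0$ and $g_j(c_jw)\ge0$. Otherwise $\|w\|\le2$ and Lemma 3 applies. In both cases $\xi_j=g_j(c_jw)-\delta\kappa_j\ge-\tau-\delta\kappa_j$. Applying this also to $-e$, we obtain

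$$|\xi_j|\le\delta\kappa_j+\tau. \tag{17}$$

*Step 2: stability.* Since $\widehat J\mathbf 1\ge\kappa$, we have $\widehat J^{-1}\kappa\le\mathbf 1$. To bound $\widehat J^{-1}\mathbf 1$, let $\psi=A^{-1}\mathbf 1\ge0$. Then

$$\widehat A\nu\psi=gA_0\psi+X\psi\ge g\mathbf 1-g(D\psi).$$

Because $B(y,L)\subset B(x_i,2L)$ for $y\in K_i$, we have $M\mathbf 1\ge t_-\mathbf 1$. Hence $g_j\mathbf 1\ge\frac12\omega_{j,1}M\mathbf 1\ge t_-/2$.

Next, (14) applied to $h_j$ gives $\pi(D)\le\pi(c_j)\le2\kappa_j/\lambda$. Then (13), with $c=D$ and $f=\mathbf 1$, gives

$$g_j(D\psi)\le4t_+\kappa_j/\lambda+2t_+\tau .$$

Combining these bounds and using $\Theta\tau\le1/8$, we find

$$\widehat J\Big(\nu\psi+\frac{4t_+}\lambda\mathbf 1\Big)\ge\Big(\frac{t_-}2-2t_+\tau\Big)\mathbf 1\ge\frac{t_-}4\mathbf 1 .$$

The vector in parentheses on the left has norm at most $5t_+/\lambda$, so $\|\widehat J^{-1}\|\le20\Theta/\lambda$. By (17) and (6),

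$$\|U\|\le\delta+2\tau\|\widehat J^{-1}\|\le2\delta .$$

*Step 3: reconstruction.* If $|z_j|\ge1$, then $w_j$ has a constant sign. Otherwise $\|w_j\|\le2$, and Lemma 1 gives $\min(\nu_jw_j^+,\nu_jw_j^-)\le\mu$. In both cases $\nu_j|w_j|\le|U_j|+2\mu\le3\delta$. By (12), $|w_j|\le3\delta/\theta=\varepsilon$ on $K_j$. □

*Proof of Theorem 1* Subtract the local and coarse equations for $u'$ from those for $u$. By (3), the differences solve (16) with $e=u-u'$ and some $c_j\ge D$. Proposition 3 gives the Lipschitz bound.

Let $\beta\in C^1$. The local and coarse Jacobians are nonsingular M-matrices, and $\partial_z(\nu_jv_j)>0$. By the implicit function theorem, $\Phi\in C^1$. Hence $\|\Phi'\|\le\varepsilon$, and Proposition 2 applies. □

Solving (4) does not require repeated returns to the fine grid. Its nonlinearities are scalar functions, which can be tabulated from a fixed number of independent Dirichlet solves per subdomain.

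**Proposition 4** *Under the assumptions of Theorem 1, let a positive bound $\eta\ge\|u-u^*\|$ be given, and put $q=\lceil1/\delta\rceil$. One can compute $\Phi(u)$ within $\varepsilon\eta$ from the local solutions $v_j(u,i\eta/q)$, $i=-q,\dots,q$, and one coarse problem with matrix $\widehat A$ and a diagonal nonlinearity given by monotone polygonal graphs.*

*Proof* The samples give $2q+1$ points on the graph of $\widehat\beta_j(\cdot\,;u)$, with consecutive abscissae at most $\delta\eta$ apart. Let $\Gamma_j$ be the polygon through them, extended by vertical half-lines at both ends. The problem

$$\widetilde b+\widehat A\widetilde U=Xu,\qquad(\widetilde U_j,\widetilde b_j)\in\Gamma_j,$$

has a unique solution, because strict diagonal dominance makes its nonlinear Jacobi iteration a contraction.

Let $U$ solve (4) and put $b=\widehat\beta(U;u)$. By (3), $\nu_ju^*$ lies between the extreme abscissae. By Proposition 3, $|U_j-\nu_ju^*|\le2\delta\eta$. Hence $\Gamma_j$ contains a point $(U'_j,b_j)$ with $|U_j'-U_j|\le2\delta\eta$.

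Suppose that $\widetilde U-U$ had a maximum larger than $2\delta\eta$, attained at $j$. Then $\widetilde b_j\ge b_j$ and $(\widehat A(\widetilde U-U))_j>0$, which contradicts the two coarse equations. The minimum is treated likewise, so $\|\widetilde U-U\|\le2\delta\eta$.

On $K_j$, use the sample whose abscissa is nearest to $\widetilde U_j$. Its difference from $v_j(u,z_j)$ has a constant sign, and its $\nu_j$-average is at most $3\delta\eta$ in modulus. We conclude by (3) and (12). □

Let $\widetilde\Phi$ be this approximation. Let $J$ be the matrix $e\mapsto\sum_jE_jw_j$ of Proposition 3, for any choice of slopes $c_j\ge D$. The inexact Newton update $u-(I-J)^{-1}(u-\widetilde\Phi)$ has error

$$(I-J)^{-1}\big(\widetilde\Phi-u^*-J(u-u^*)\big),$$

whose norm is at most $3\varepsilon\eta/(1-\varepsilon)\le3\eta/4$. This version needs no differentiability of $\beta$.

## 4 Application to diffusion problems

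We begin with two-point flux schemes in heterogeneous media. The eigenvalue condition below holds, for example, if $D\ge1$ on one face of the grid, which represents a Dirichlet condition, or if $D\ge n^{-2}I$.

**Corollary 1** *Let $V$ be the grid $\{1,\dots,n\}^d$ or the torus $(\mathbb Z/n\mathbb Z)^d$. Assume ($A_1$) and ($A_2$), with $a_{xy}=a_{yx}\in[1,\Lambda]$ and with the smallest eigenvalue of $A$ at least $(\Lambda n^2)^{-1}$. There are $C_1$, $C_2$ and $p$, depending only on $d$ and $\Lambda$, such that if*

$$C_1\log^p(n/\rho)\le\rho\le n/8,$$

*then Theorem 1 applies with $\varepsilon=1/5$ and at most $C_2(n/\rho)^d\log^{pd}(n/\rho)$ cells.*

*Proof* Extend coefficients and vectors to $\mathbb Z^d$, periodically or by even reflection. Edges crossing a mirror are given the coefficient 1. For coefficients in $[1,\Lambda]$ on $\mathbb Z^d$, the following hold with constants depending only on $d$ and $\Lambda$ [2, 9]:

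- the elliptic Harnack inequality;
- the exit time bound $(G_{B(y,L)}\mathbf 1)_y\ge L^2/C$;
- the heat kernel bound $Ct^{-d/2}\exp(-|x-y|/(C\sqrt t))$ for $t\ge1$.

On $V$ they give ($A_3$), the bound $t_-\ge L^2/C$, and the bound $Cn^{-d}$ for the entries of $e^{-n^2A_0}$.

Let $A'$ be either $A$ or the principal submatrix of $A_0$ on $B(x_j,\rho)$. Its smallest eigenvalue is at least $1/(Cn^2)$. In the second case this follows from the Poincaré inequality, since the ball contains at most half of the nodes. As $0\le e^{-tA'}\le e^{-tA_0}$ entrywise, we have for $t\ge n^2$

$$\|e^{-tA'}\mathbf 1\|\le Cn^{-d}\,\|e^{-(t-n^2)A'}\mathbf 1\|_{\ell^1}\le Ce^{-(t-n^2)/(Cn^2)} .$$

Integration in $t$ gives $t_+\le Cn^2$, so $\Theta\le C(n/L)^2$.

Take $L=\lfloor\rho/(C_1\log^p(n/\rho))\rfloor$, and take for cells boxes of side $\max(1,\lfloor L/d\rfloor)$, truncated at the edge of the grid. Then $\log3\Theta\le C(1+\log C_1)\log(n/\rho)$, and (8) holds for large $C_1$. □

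For the Laplacian, another choice of weights removes the dependence on the size of the domain and on $D$.

**Theorem 2** *Assume ($A_1$) and ($A_2$) on $V=(\mathbb Z/n\mathbb Z)^d$ with $a_{xy}=1$. Let $L$ divide $n$, let the cells be $K_j=x_j+\{0,\dots,L-1\}^d$ with $x_j\in LV$, and let $0<\varepsilon\le1/5$. There is $\rho_0=\rho_0(d,\varepsilon,L)$ such that, if $\rho\ge\rho_0$, the conclusions of Theorem 1 hold with spline weights and with the coarse grid Laplacian as $\widehat A$. For $d=2$ one can take $\rho_0=C(\varepsilon)L$.*

*Proof* Let $S_i$ be the unit shift in direction $i$, and put

$$\Delta_{i,s}=s^{-2}(2I-S_i^s-S_i^{-s}),\qquad F_{i,s}=s^{-2}\sum_{|t|<s}(s-|t|)S_i^t .$$

These matrices commute, $F_{i,s}$ is stochastic, and $\Delta_{i,s}=\Delta_{i,1}F_{i,s}$. We now set $\ell=mL$, with $m\ge2$ to be chosen. Let $\nu_j=g_j$ be the row $x_j$ of $F=\prod_iF_{i,\ell}^2$, and let $\widehat A$ be the restriction of $A_L=\sum_i\Delta_{i,L}$ to $LV$.

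The weight $g_j$ is at least $\ell^{-4d}$ on its support, which is the cube $Q_j=\{|x-x_j|_\infty\le2\ell-2\}$. It is at least $(8\ell)^{-d}$ for $|x-x_j|_\infty\le\ell$. A nonnegative subharmonic function on $\mathbb Z^d$ is bounded at a point by $C(d)$ times its mean over a cube centered there. Hence (12) holds with a constant $C_0(d)$ in place of $\theta^{-1}$. Put $\delta=\varepsilon/(3C_0)$ and choose $m$ with $4d/m^2\le\delta$.

Since $D\ne0$, some $\widehat\beta_j$ is an increasing bijection of $\mathbb R$. Thus (4) is the optimality condition of a strictly convex coercive functional, and it is uniquely solvable. Likewise some $\kappa_j$ is positive, so $\widehat J$ is a nonsingular M-matrix. It satisfies $\widehat J^{-1}\kappa=\mathbf 1$, and therefore $\|\widehat J^{-1}\widehat A\|\le2$.

*The matrix $X$.* We have $I-F_{i,L}=\Delta_{i,1}Z_i$, where $Z_i=L^{-2}\sum_{t=1}^{L-1}(L-t)t^2F_{i,t}$ has norm at most $L^2/12$. Hence

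$$F(A_0-A_L)=\sum_i\Delta_{i,\ell}^2\,Z_i\prod_{i'\ne i}F_{i',\ell}^2 .$$

For any shift $S$ and a Poisson variable $\zeta$ of mean $t$,

$$\|(I-S)e^{-t(I-S)}\|\le\mathbb E|1-\zeta/t|\le t^{-1/2}.$$

Taking $S=S_i^{\pm L}$ and multiplying the two bounds gives $\|\Delta_{i,L}e^{-t\Delta_{i,L}}\|\le1/t$. Since $\Delta_{i,\ell}$ is the product of $\Delta_{i,L}$ and a stochastic matrix, we obtain

$$\int_0^\infty\|\Delta_{i,\ell}^2e^{-tA_L}\|\,dt\le\int_0^\infty\min(16\ell^{-4},4t^{-2})\,dt=16\ell^{-2}.$$

Now restrict the identity $F(A_0-A_L)=A_L\int_0^\infty e^{-tA_L}F(A_0-A_L)\,dt$ to the coarse rows. This gives $X=\widehat AY$ with $\|Y\|\le2d/m^2$, and so $\|\widehat J^{-1}X\|\le\delta$.

*Lemma 3 with $\tau=0$.* We work on the periodic extension. Let $w$ be as in that lemma, and suppose that $g_j(cw)<0$. Then $w$ is negative at some node of $Q_j$.

Fix $\mu\in(0,\delta/2]$. If $\rho/\ell$ is large in terms of $\mu$ and $d$, Lemma 1 gives $w\ge-\mu$ on $Q_j$ and its neighbors. At nodes of $Q_j$ where $w<0$, we have $-cw=A_0w\le2d\mu$. Hence $g_j(cw^+)\le2d\mu$, and $cw\le2d\mu\ell^{4d}$ on $Q_j$. The vector $y=w+\mu\mathbf 1$ therefore satisfies

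$$0\le y_{x'}\le2d\,y_x+2d\mu\ell^{4d}\qquad\text{for }x\in Q_j,\ x'\sim x .$$

It is at most $\mu$ at one node of $Q_j$, so $y\le C(d,\ell)\mu$ on all of $Q_j$. For small $\mu$ this contradicts $\nu_jw=\delta$.

For $d=2$ we keep $\mu=\delta/2$ and argue differently. By the maximum principle for $w^-$, the set $\{w<0\}$ contains a path from $Q_j$ to the complement of $B(x_j,\rho)$. By the discrete Beurling estimate [13, Sect. 6.8], a simple random walk started in $Q_j$ leaves this ball without meeting the path with probability at most $C(\ell/\rho)^{1/2}$. Thus $w^+\le2C(\ell/\rho)^{1/2}$ on $Q_j$. This contradicts $\nu_jw=\delta$ once $\rho\ge C(\varepsilon)L$.

Step 1 in the proof of Proposition 3 now gives $|\xi|\le\delta\kappa$, whence $\|U\|\le\delta+\|\widehat J^{-1}X\|\le2\delta$. Step 3 and the proof of Theorem 1 are unchanged. □

We finally compare with the usual methods. One-level RASPEN is Newton's method for

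$$\mathcal F_1(u)=u-\sum_jE_jv_j(u,0).$$

Its two-level version with a Galerkin coarse correction (cf. [11]) uses

$$\mathcal F_2(u)=u-\sum_jE_jv_j(u+P_0y,0).$$

Here $P_0$ is multilinear interpolation from the nodes $LV$, and $y$ is chosen so that $P_0^T$ annihilates the residual of (1) at $u+P_0y$.

**Proposition 5** *On the torus of Theorem 2, with $n\ge3$, let $D=n^{-2}I$ and $r=0$.*

*(a) If each subdomain avoids some grid hyperplane, then one-level RASPEN has a 2-cycle for some nondecreasing $\beta\in C^1$.*

*(b) For $d\ge3$ there is $c_d>0$ with the following property. Suppose that $n\ge1/c_d$, that $n^{2/d}\le L\le n/2$, and that the subdomains have diameter at most $c_dn$. Then, for some nondecreasing $\beta\in C^1$ and some initial guess, Newton's method for $\mathcal F_2$ cycles or meets a singular Jacobian.*

*Proof* Let $\chi\in C^1$ be odd, nondecreasing, and equal to 1 on $[1,\infty)$. Comparison with a parabola shows that $G_\Omega\mathbf 1\le s^2/8$ if $\Omega$ lies strictly between two parallel grid hyperplanes at distance $s$.

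(a) Take $\beta_x=\chi$ and $u_0=n^2\mathbf 1$. For the affine problem in which $\chi$ is replaced by 1, the residual at $u_0$ is $2\cdot\mathbf 1$, and the local solutions are at least $n^2-n^2/4>1$. Near $u_0$, the function $\mathcal F_1$ therefore coincides with that of the affine problem, whose root is $-u_0$. The Newton step leads to $-u_0$, and by symmetry the next one returns to $u_0$.

(b) Let $\mathbf 1_L$ be the indicator of $LV$. Take $\beta_x(s)=\alpha s$ on $LV$ and $\beta_x=\chi$ elsewhere. Put

$$u_0=(A+\alpha\operatorname{diag}\mathbf 1_L)^{-1}(\mathbf 1-\mathbf 1_L),\qquad\psi=A^{-1}\mathbf 1_L .$$

As $\alpha\to\infty$, $u_0$ tends to $n^2(\mathbf 1-\psi/\psi_0)$. Since $d\ge3$, Fourier expansion gives $\psi_0\le n^2L^{-d}+C(d)\le1+C(d)$. Outside $LV$, the vector $\psi$ is largest at the neighbors of $LV$, where by symmetry it equals $\psi_0-(1-n^{-2}\psi_0)/(2d)$. Hence $u_0\ge n^2/C'(d)$ outside $LV$, for large $n$ and $\alpha$.

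Again replace $\chi$ by 1. The residual at $u_0$ is $2(\mathbf 1-\mathbf 1_L)$. The coarse correction is the constant $-2(L^d-1)/(\alpha+L^dn^{-2})$, which tends to zero as $\alpha\to\infty$. After this correction the residual is at most 2, so the local solves decrease the iterate by at most $(c_dn+2)^2/4$.

If $c_d$ is small and $\alpha$ is large, all these vectors exceed 1 outside $LV$. Near $u_0$, the function $\mathcal F_2$ is then affine with root $-u_0$, and we conclude as in (a). □

The condition $L\ge n^{2/d}$ eventually holds when the fine mesh is refined and the coarse mesh is kept fixed. The matrix in these examples satisfies the assumptions of Corollary 1.

## 5 Conclusion

For diffusion matrices satisfying a Harnack inequality, and under the overlap condition (8), we have constructed a two-level nonlinear Schwarz preconditioner that differs from the identity by a map with small Lipschitz constant. The bound holds for every continuous monotone diagonal nonlinearity. For $C^1$ nonlinearities, undamped Newton then converges globally, at a rate independent of the mesh, the number of subdomains and the nonlinearity. Concavity is not needed, and the coarse problem keeps the structure of the original system.

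The result has limits. Unlike in [5], the iterates need not be monotone, and not every M-matrix is covered with a useful constant $\theta$. The exponent $p$ given by the proof is large and depends on the contrast, so we make no claim about efficiency at practical overlaps. The onset of superlinear convergence is not shown to be uniform. We also do not know whether the logarithm in (8) can be removed for heterogeneous coefficients.
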